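# Gradual Adversarial Self-Training Survives an Order-$\epsilon^2$ Fraction of Corrupted Data per Domain, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual adversarial self-training (AST) adapts a classifier along a sequence of unlabeled domains by training it adversarially, with radius $\epsilon$, on its own pseudo-labels. Shi and Liu observed that this procedure can correct wrong pseudo-labels, yet their error bounds add up the errors of all rounds. In this paper, we ask how much error the procedure can absorb in every round, indefinitely. For well-separated, gradually shifting Gaussian classes and $\ell_2$ attacks, the answer has order $\epsilon^2$. Below this level, starting from an accurate source model, the adversarial error is bounded independently of the dimension and of the number of domains, whether the corruption comes from poisoning, sampling or inexact optimization. Above it, one unlabeled poison location per domain drives the Bayes classifier to misclassify a whole class. The upper bound rests on a contraction inequality for arbitrary multiclass classifiers in Gaussian space, which half-spaces attain up to a universal constant in the exponent. Its proof also gives a dimension-free lower bound on the total absolute Gaussian mean curvature of a hypersurface.

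## 1 Introduction

Deployed classifiers meet data that change over time, and fresh labels are rarely available. Gradual Domain Adaptation (GDA) models this situation by a labeled source domain followed by slowly changing unlabeled domains. The standard method is gradual self-training [12], in which each model labels the data on which its successor is trained.

Shi and Liu [18] replace each round by adversarial self-training (AST) and find that both robustness and clean accuracy improve. They attribute the second effect to the correction of wrong pseudo-labels. For two Gaussians on the line, they show that an exact round moves a threshold by up to $\epsilon$ toward its optimal position. Their general bound does not reflect this correction: the estimation errors of the $T$ rounds are summed, so each must be $o(1/T)$ for the bound to be small.

In practice, no round is exact. Samples are finite, optimization is imperfect, and unlabeled data are easy for an attacker to alter. Each round therefore removes old errors and introduces new ones. *How large may the new errors be before the correction falls behind?* We answer this question for Gaussian classes, measuring $\epsilon$ in units of the largest within-class standard deviation. Our contributions are the following.

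- We show that, in the Gaussian example of [18], an $\epsilon^2$ fraction of unlabeled poison per domain destroys gradual AST, however far apart the classes are (Section 3).
- We prove that a small constant multiple of this amount is tolerated forever, in every dimension and for arbitrary multiclass decision regions. The decay rate and the leading residual term in our bound are optimal up to constants (Section 4.1).
- We prove the underlying contraction inequality and derive a geometric consequence (Sections 4.2 and 4.3).

## 2 Preliminaries

### 2.1 Multiclass Classification and Adversarial Risk

A classifier is a Borel map $h:\mathbb R^d\to\{1,\dots,k\}$. Distances are Euclidean, and $0<\epsilon\le1$. Given a teacher $h$, a point $x$ is *fitted* by $h'$ if $h'$ equals $h(x)$ on the closed $\epsilon$-ball around $x$. For an input distribution $P$, define

$$\widetilde R_P(h',h)\triangleq P(x\text{ is not fitted by }h'),\qquad m_P(h)\triangleq\inf_{h'}\widetilde R_P(h',h),$$

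where the infimum is over all classifiers. Thus $\widetilde R_P(h,h)$ is the mass of the points at which $h$ is not robust, and

$$\widetilde R_P(h',h')\le\widetilde R_P(h',h).\tag{1}$$

We write $\widetilde R_P(h)$ for the adversarial risk with respect to the true labels. It bounds the clean risk from above.

The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive universal constants, which may change from line to line.

### 2.2 Gradually Shifting Gaussian Domains

**Assumption 2.1.** In domain $t$, class $y$ has prior at least $p$ and distribution $P_t^y=\mathcal N(\mu_t^y,\Sigma_y)$, where

$$0\prec\Sigma_y\preceq I,\qquad |\mu_t^y-\mu_{t-1}^y|\le\epsilon/2.$$

In each domain $P_t$, some classifier has adversarial risk at most $\beta$.

If the means are at distance at least $D$ from one another, the nearest-mean rule gives $\beta=k\Phi(\epsilon-D/2)$. The learner needs to know none of these distributional parameters.

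### 2.3 Inexact Adversarial Self-Training

**Definition 2.2.** A sequence $h_0,h_1,\dots$ is a *$\xi$-inexact run* of gradual AST if

$$\widetilde R_{P_t}(h_t,h_{t-1})\le m_{P_t}(h_{t-1})+\xi\qquad\text{for all }t\ge1.$$

The errors may be chosen adversarially and adaptively. For example, exact training on $(1-\alpha)P_t+\alpha P_t'$, with arbitrary unlabeled poison $P_t'$, gives $\xi=\alpha/(1-\alpha)$. Altering an $\alpha$ fraction of the pseudo-labels gives $\xi=2\alpha$. For a restricted model trained on a sample, $\xi$ collects the approximation, estimation and optimization errors.

The margin loss of [18] dominates the 0-1 loss and has the same infimum over all scoring functions. Its $\xi$-approximate minimizers therefore also form such a run.

## 3 Exploration on a Conditional Gaussian Distribution

We begin with the distribution of [18, Example 4.10], namely $P=\frac12\mathcal N(-M,1)+\frac12\mathcal N(M,1)$ with labels $\pm1$. There is no domain shift. In round $t$, the attacker places poison at the single location $a_t=(t-2)\epsilon/2$.

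**Theorem 3.1** (Lower Bounds). *Let $\epsilon<1$ and $0\le\alpha<1$. For each $t\ge1$, let $h_t$ be any exact minimizer of the AST loss on $(1-\alpha)P+\alpha\delta_{a_t}$ with teacher $h_{t-1}$.*

*(a) If $h_0=\operatorname{sgn}$ and $\alpha\ge\epsilon^2$, then $h_t=-1$ on $(-\infty,t\epsilon/2)$. Hence the error on the positive class tends to $1$.*

*(b) Suppose that $h_0=\operatorname{sgn}$ and $\alpha=\kappa\epsilon^2$, with $e^{-1/\epsilon^2}\le\kappa\le1/2$. For all sufficiently large $M$, the clean risk reaches $c\kappa/\log(1/\kappa)$.*

*(c) If $\alpha=0$ and $h_0(x)=\operatorname{sgn}(x-M+z)$, then the clean risk of $h_t$ is at least $\frac12\Phi(-z-t\epsilon)$.*

The proof is in Appendix A.1.

*Remark* 3.2. The AST loss of a nearby threshold is the mass of an interval of length $2\epsilon$. Moving that interval by order $\epsilon$ changes its mass by only $O(\epsilon^2)$, and this is all the attacker has to outweigh. In higher dimensions, an attacker can also bend the boundary, split it into many pieces, or use several wrong labels. The next section shows that these options gain at most a constant factor.

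## 4 Theoretical Analysis

### 4.1 Error Bounds for Inexact Gradual AST

**Theorem 4.1** (Uniform Error Bound). *There are universal constants $c,C>0$ with the following property. Under Assumption 2.1, suppose that*

$$\kappa\triangleq\frac{\xi+\beta}{p\,\epsilon^2}\le c,\qquad \max_yP_1^y(h_0\ne y)\le c\epsilon.$$

*Then every $\xi$-inexact run satisfies, for all $t\ge1$,*

$$\widetilde R_{P_t}(h_t)\le C\left(e^{-c\epsilon^2t^2}+\frac{\kappa}{\log(1/\kappa)}+\kappa\epsilon^2\right).$$

The proof is in Appendix A.5.

*Remark* 4.2. For fixed priors, Theorems 3.1(a) and 4.1 place the critical corruption level at $\Theta(\epsilon^2)$. Parts (b) and (c) of Theorem 3.1 match the residual term $\kappa/\log(1/\kappa)$ and the order $\epsilon^2t^2$ of the exponent. The last term of the bound is dominated by the second unless $\kappa<e^{-1/\epsilon^2}$. The requirement on $\beta$ holds once the means are $C\sqrt{\log(k/(p\epsilon))}$ apart, in any dimension.

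**Comparison with Previous Work.** The bound of [12] grows exponentially in the number of domains, and those of [20] and [18, Corollary 4.6] grow linearly. These results cover more general distributions than ours. Saberi et al. [17] remove the growth with a different algorithm, which optimizes over a known family of distributions. Their Gaussian results concern two classes and linear classifiers.

Wei et al. [21] prove that consistency regularization corrects pseudo-labels when the expansion factor is bounded away from $1$. For Gaussians, this condition fails at a fixed error level as $\epsilon\to0$. Cai et al. [6] allow every expansion factor above $1$, but impose a hard constraint on the consistency loss.

Theorem 4.1 treats the unmodified AST objective, arbitrarily small radii and arbitrary decision regions, and it comes with a matching attack.

### 4.2 Why Do the Errors Not Accumulate?

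The reason is that the best student has a smaller loss than the teacher's non-robust mass, by a definite factor.

**Theorem 4.3** (Contraction). *There are universal constants $c_1,\Lambda_0>0$ with the following property. Let $\gamma=\mathcal N(\mu,\Sigma)$ with $0\prec\Sigma\preceq I$, and let $\gamma'$ be its translate by a vector of length at most $\epsilon/2$. If $\Lambda\ge\Lambda_0$ and $\widetilde R_\gamma(h,h)\le\epsilon e^{-\Lambda^2}$, then*

$$m_{\gamma'}(h)\le e^{-c_1\epsilon\Lambda}\,\widetilde R_\gamma(h,h).$$

*Remark* 4.4. The constants depend on neither $d$ nor $k$. The exponent has the right order. Indeed, for the standard Gaussian and a half-space at distance $z\gg1$, we have $\Lambda\asymp z$, and the best student moves the boundary by $\epsilon$, gaining a factor $e^{-\Theta(\epsilon z)}$. When the non-robust mass is a small multiple of $\epsilon$, a round removes order $\epsilon^2$ of it, which explains Theorem 4.1.

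The proof occupies Appendices A.2–A.4. If no small deformation reduces the boundary layer enough, we extract a layer that satisfies an approximate stationarity inequality. A monotonicity formula then forces this layer to have large mass. Classical proofs of such statements, including that of the Michael–Simon inequality [14], use covering lemmas whose constants depend on the dimension. We instead test the monotonicity formula against an equilibrium measure.

### 4.3 A Geometric Consequence

For a hypersurface with unit normal $n$, let $H_\gamma=\operatorname{div}n-\langle x,n\rangle$ be its Gaussian mean curvature. Let $dA_\gamma$ be surface measure weighted by the standard Gaussian density.

**Corollary 4.5.** *Let $\Gamma\subset\mathbb R^d$ be a smooth closed embedded hypersurface with $a=A_\gamma(\Gamma)\le c$. Then*

$$\int_\Gamma|H_\gamma|\,dA_\gamma\ge c\,a\sqrt{\log(1/a)}.$$

The proof is in Appendix A.6. Brendle's logarithmic Sobolev inequality [4] gives a lower bound of order $\sqrt{\log(1/a)}$ for the root mean square of $H_\gamma$. Corollary 4.5 gives it for the mean absolute value. This is the quantity relevant to AST, because a round limits the largest displacement of the boundary.

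## 5 Related Work

**Self-Training and Poisoning.** Section 4.1 discusses the closest guarantees for self-training. Carlini [7] shows experimentally that a path of unlabeled points can carry a wrong label to a chosen target in semi-supervised learning. The attack in Theorem 3.1 uses the same idea, with one location in each domain.

**Adversarial Training.** The duality between adversarial risk and optimal transport is developed in [3, 16], and we combine it with McCann's displacement convexity [13]. Bungert, Laux and Stinson [5] prove that a modified iterative form of adversarial training converges to weighted mean curvature flow. Morris, Murray and Stinson [15] bound the distance between a Bayes classifier and an adversarially trained one, with constants that depend on the dimension. Neither work treats errors injected in every round.

**Geometric Inequalities.** Our monotonicity formula is a version, for layers of positive thickness, of the Gaussian density formulas of Huisken [9] and Colding and Minicozzi [8]. The equilibrium measure is a standard object of potential theory. Our contribution on this side is to combine them into a dimension-free estimate that requires no regularity of the classifier.

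## 6 Conclusion

For well-separated Gaussian classes, gradual AST absorbs errors of order $\epsilon^2$ in every round, and this order cannot be improved. A smaller attack radius therefore makes the procedure quadratically more sensitive to its unlabeled data. Our analysis is limited to $\ell_2$ attacks and shifts of the means, and its constants are not optimized. Extending Theorem 4.3 to all strongly log-concave distributions remains open.

# Appendix

## A Theory

### A.1 Proof of Theorem 3.1

Let $q$ be the density of $P$. Suppose that the teacher equals $-1$ on $(-\infty,w)$, and let $h'$ be a minimizer. Let $b\ge w$ be the infimum of the fitted points with pseudo-label $+1$, with $b=\infty$ if there are none.

For $a<w$, define $h''$ to be $-1$ on $(-\infty,a+\epsilon]$ and $h'$ elsewhere. It fits all of $(-\infty,a]$, and the only fitted points it loses are positive points in $[b,a+2\epsilon]$. Moreover, $h'$ fits no point of $(b-2\epsilon,a]$, since each such point is within $2\epsilon$ of a fitted positive point.

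Take the poison location $a=w-\epsilon/2$. Passing from $h'$ to $h''$ raises the loss under $P$ by at most

$$P([b,a+2\epsilon])-P((b-2\epsilon,a])\le3\epsilon^2\max_{|x-w|\le2\epsilon}|q'(x)|.\tag{2}$$

If $\alpha$ exceeds the right side, optimality forces $h'$ to fit the poison. In that case $h''$ loses no fitted point, so $h'$ must fit almost all of $(-\infty,a]$. Hence $h'=-1$ on $(-\infty,w+\epsilon/2)$.

(a) We have $|q'|\le\varphi(1)<1/4$, so this argument applies in every round.

(b) Let $z\ge1$ solve $z\varphi(z)=\kappa/4$. Then $z^2\le C\log(1/\kappa)$, and so $\epsilon z\le C$. We have $|q'(x)|\le\kappa/4$ for $|x|\le M-z$. By (2), the negative region grows past $M-z-2\epsilon$. The clean risk is then at least

$$\tfrac12\Phi(-z-2\epsilon)\ge c\,\varphi(z)/z\ge c\kappa/\log(1/\kappa).$$

(c) For any $a<w-2\epsilon$, the classifier $h''$ loses no fitted point. As above, $h'=-1$ on $(-\infty,w-\epsilon)$. Induction gives the claim. $\square$

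### A.2 Separated Families and Their Repair

A family $U=(U_1,\dots,U_k)$ of Borel sets is *separated* if points in different sets are at distance at least $2\epsilon$. Put $\operatorname{gap}_P(U)=1-P(\bigcup_iU_i)$. The sets

$$U_i(h)=\{x:\operatorname{dist}(x,\{h\ne i\})>\epsilon\}$$

form a separated family. Positive level sets of distance functions are Lebesgue-null. Hence, if $P$ has a density, then $\operatorname{gap}_P(U(h))=\widetilde R_P(h,h)$ and

$$m_P(h)=\inf\{\operatorname{gap}_P(U):U\text{ separated},\ U_i\subset\{h=i\}\}.\tag{3}$$

For one inequality in (3), use the sets $U_i(h')\cap\{h=i\}$. For the other, give label $i$ to the open $\epsilon$-neighborhood of $U_i$.

In A.2–A.4, we translate so that $\gamma=\mathcal N(0,\Sigma)$. Integrals, gaps and inner products are taken with respect to $\gamma$. We use two facts from optimal transport.

- **Duality** [19, 11]. Let $\nu_0,\nu_1$ be finite Borel measures on $\mathbb R^d$, and let $G\subset\mathbb R^d\times\mathbb R^d$ be closed. The largest mass of a measure on $G$ with marginals at most $\nu_0,\nu_1$ equals the infimum of $\nu_0(C_0)+\nu_1(C_1)$ over Borel sets such that every $(x,y)\in G$ has $x\in C_0$ or $y\in C_1$.
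- **Displacement convexity** [1, Theorems 6.2.4 and 9.4.12]. For $1<\ell,q<\infty$, two absolutely continuous measures of equal mass with finite $\ell$-th moments have a unique optimal coupling for the cost $|x-y|^\ell$. If $\gamma$ is log-concave and $\nu_t$ is the image of this coupling under $(1-t)x+ty$, then $t\mapsto\int(d\nu_t/d\gamma)^q\,d\gamma$ is convex. Letting $q\to\infty$ shows that $\nu_0,\nu_1\le\gamma$ implies $\nu_t\le\gamma$.

The next lemma bounds the cost of restoring separation after a deformation. It is essential that the leading constant is exactly $1$, for any number of classes.

**Lemma A.1** (Repair). *Let $V_1,\dots,V_k$ be Borel sets, let $S$ be the complement of their union, and put $d_i=\operatorname{dist}(\cdot,V_i)$. Suppose that*

$$d_i(z)+d_j(z)\ge2\epsilon(1-\delta(z))\qquad(i\ne j,\ z\in\mathbb R^d),$$

*where $\delta$ is Borel and $0\le\delta\le\bar\delta\le1/40$. Then the infimum of the gaps of separated families $U_i\subset V_i$ is at most*

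$$\gamma(S)+\frac1{1-20\bar\delta}\int_S\delta\,d\gamma.$$

*Proof.* Discard empty sets, put $r=2\epsilon$, and for $i<j$ define

$$Z_{ij}=\{z:d_i(z)+d_j(z)\le r,\ \min_ld_l(z)>9\bar\delta r\}\subset S.$$

We first show that these sets are disjoint. Suppose that $z$ lies in two of them. Let $a$ and $b$ be the smallest and third smallest of the numbers $d_l(z)$, so that $a+b\le r$. Nearest points in the closures of the three closest sets give vectors $v_1,v_2,v_3$ with $|v_1|=a$ and $|v_2|,|v_3|\le b$, at mutual distances at least $(1-\bar\delta)r$. Apply

$$\sum_{i<j}w_iw_j|v_i-v_j|^2\le\Big(\sum_iw_i\Big)\Big(\sum_iw_i|v_i|^2\Big)$$

with $w=(2b,a,a)$. This yields $(1-\bar\delta)^2r^2(4ab+a^2)\le4ab\,r^2$. Thus $a\le4r((1-\bar\delta)^{-2}-1)\le9\bar\delta r$, a contradiction.

Now fix $i<j$. Apply duality to $\gamma|_{V_i}$, $\gamma|_{V_j}$ and $G=\{|x-y|\le r\}$, obtaining a maximal measure of mass $M_{ij}$. Removing mass arbitrarily close to $M_{ij}$ separates $V_i$ from $V_j$.

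Couple the marginals of this measure optimally for the cost $|x-y|^\ell$. The total cost is at most $r^\ell M_{ij}$. A weak subsequential limit $\pi$, as $\ell\to\infty$, is therefore concentrated on $G\cap(V_i\times V_j)$. By displacement convexity, its image under $(1-t)x+ty$ is at most $\gamma$ for every $t\in[0,1]$.

Let $10\bar\delta<t<1-10\bar\delta$. For $\pi$-almost every pair, the point $z=(1-t)x+ty$ has $d_i(z)\le tr$ and $d_j(z)\le(1-t)r$. The hypothesis gives

$$d_i(z)\ge(t-\delta(z))r,\qquad d_l(z)\ge(1-t-\bar\delta)r\quad(l\ne i).$$

So $z\in Z_{ij}$, and

$$M_{ij}\le\gamma\{z\in Z_{ij}:d_i(z)/r\le t\le d_i(z)/r+\delta(z)\}.$$

Integrating in $t$ gives $(1-20\bar\delta)M_{ij}\le\int_{Z_{ij}}\delta\,d\gamma$. Summing over the pairs completes the proof. $\square$

### A.3 A Mass Bound for Almost Stationary Layers

Write $\operatorname{div}_\gamma X=\operatorname{div}X-x^\top\Sigma^{-1}X$. Let $Q_t$ be the Ornstein–Uhlenbeck semigroup with generator $\operatorname{div}_\gamma\nabla$. It is self-adjoint in $L^2(\gamma)$, and

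$$Q_t\psi(x)=\mathbb E\,\psi\Big(e^{-t\Sigma^{-1}}x+\big(\Sigma(I-e^{-2t\Sigma^{-1}})\big)^{1/2}Z\Big),\qquad Z\sim\mathcal N(0,I).$$

Put $B_t=(\Sigma(e^{2t\Sigma^{-1}}-I))^{-1/2}\preceq(2t)^{-1/2}I$. Differentiating the kernel gives $\nabla Q_t\psi=B_t\mathbb E[\psi Z]$ and $\nabla^2Q_t\psi=B_t\mathbb E[\psi(ZZ^\top-I)]B_t$. Consequently,

$$|\nabla Q_t\psi|\le\frac{\|\psi\|_\infty}{\sqrt{2t}},\qquad\text{and}\qquad\nabla^2Q_t\psi\succeq-\frac{Q_t\psi}{2t}I\ \text{ if }\psi\ge0.\tag{4}$$

We also use the following standard facts [2].

- We have $\nabla Q_t=e^{-t\Sigma^{-1}}Q_t\nabla$.
- The derivative of $\int Q_tf\log(1/Q_tf)$ is the Fisher information $\int|\nabla Q_tf|^2/Q_tf$, which is at most $4\int|\nabla\sqrt f|^2$.
- By Gaussian isoperimetry, the $r$-neighborhood of a set of mass $\Phi(w)$ has mass at least $\Phi(w+r)$. A set of mass $v\le1/2$ has Gaussian perimeter at least $cv\sqrt{\log(1/v)}$.

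Call $(X,K)$ a *test pair* if $X$ is a bounded $C^1$ vector field with bounded derivative, $K\ge0$ is bounded and Lipschitz, and $v^\top\nabla X(x)v\ge-K(x)|v|^2$ for all $x,v$.

**Proposition A.2.** *There are universal constants $c_0\in(0,1]$ and $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ and $\bar\epsilon=\min\{\epsilon,1/\Lambda\}$. Suppose that a Borel function $\sigma:\mathbb R^d\to[0,1]$, with $E=\int\sigma>0$, satisfies two conditions.*

*(i) For every test pair,*

$$\langle\sigma,\operatorname{div}_\gamma X+K\rangle\ge-E\big(4\epsilon\operatorname{Lip}K+c_0\Lambda\|X\|_\infty\big).$$

*(ii) There is a Lipschitz function $g$ with $0\le g\le\sigma$ almost everywhere, $\int g^2\ge3E/4$, and $\int|\nabla g|^2\le1600E/\bar\epsilon^2$.*

*Then $E>\epsilon e^{-\Lambda^2}$.*

*Proof.* Let $A\ge1$ be a large universal constant, chosen at the end. The constants $C$ below do not depend on $A$. Set

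$$c_0=A^{-2},\qquad\theta=\exp(-4(1+6400A^2)),$$

and choose $\Lambda_0\ge2$ with $e^{-\Lambda_0^2/2}\le\theta/2$. Let $N\ge1$ be the least power of two that is at least $(\bar\epsilon\Lambda)^{-2}$, and put

$$t_0=A^2\bar\epsilon^2,\qquad t_1=Nt_0\in[A^2/\Lambda^2,\,2A^2/\Lambda^2],\qquad\theta'=\epsilon e^{-\Lambda^2/2}\le\theta/2.$$

Suppose, for a contradiction, that $E\le\epsilon e^{-\Lambda^2}$.

**(I). The layer is still concentrated at time $t_0$.** Let $f=g^2$. Then $\int f\log(1/f)\le\int g\le E$. The Fisher information bound gives

$$\int Q_{t_0}f\,\log\frac1{Q_{t_0}f}\le(1+6400A^2)E.$$

The integrand is nonnegative, so $Q_{t_0}f$ has mass at most $E/4$ on $\{Q_{t_0}f<\theta\}$. Since $f\le\sigma$, the set $\Omega=\{Q_{t_0}\sigma\ge\theta\}$ satisfies

$$\int_\Omega Q_{t_0}\sigma\ge E/2.\tag{5}$$

**(II). The layer has dispersed by time $t_1$.** Let $Y$ be a smooth compactly supported field with $|Y|\le1$. By (4), the field $X=e^{-t_1\Sigma^{-1}}Q_{t_1}Y$ and the constant $K=(2t_1)^{-1/2}$ form a test pair. Taking adjoints in the commutation relation gives $\operatorname{div}_\gamma X=Q_{t_1}\operatorname{div}_\gamma Y$. Applying (i) and taking the supremum over $Y$, we obtain

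$$\int|\nabla Q_{t_1}\sigma|\le\big((2t_1)^{-1/2}+c_0\Lambda\big)E\le2\Lambda E/A.$$

For $y\ge\theta'$, the set $\{Q_{t_1}\sigma>y\}$ has mass at most $e^{-\Lambda^2/2}$. Its perimeter is therefore at least $c\Lambda$ times its mass. The coarea formula yields $\int(Q_{t_1}\sigma-\theta')_+\le CE/A$. Hence, for bounded $\psi\ge0$,

$$\langle Q_{t_1}\sigma,\psi\rangle\le\theta'\int\psi+\frac{CE}A\|\psi\|_\infty.\tag{6}$$

If $\epsilon\Lambda\ge1$, then $t_1=t_0$, and (5) gives $\int(Q_{t_1}\sigma-\theta')_+\ge E/4$. This is already a contradiction for large $A$. We may thus assume that $\bar\epsilon=\epsilon$, in which case

$$\sqrt{2N}\,\theta'\le\frac2\Lambda e^{-\Lambda^2/2}\le\theta/2.\tag{7}$$

**(III). We construct an equilibrium measure on $\Omega$.** Define

$$u_n=\Big((n+1)^{-3/4}+N^{-1/4}(n+1)^{-1/4}\Big)e^{-n/N},\qquad n\ge0.$$

This sequence is positive, decreasing, summable and log-convex. Direct estimates give

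$$\frac1{u_n}\le C\min\{n^{3/4},(nN)^{1/4}\}\quad(1\le n\le N),\qquad\sum_{n<N}\frac{u_n}{\sqrt{n+1}}\le C,\qquad\sum_{n\ge N}u_n\le C\sqrt N.\tag{8}$$

Kaluza's theorem [10] states that a positive log-convex sequence satisfies

$$\sum_{n\ge0}u_nz^n=\frac{u_0}{1-\sum_{n\ge1}p_nz^n}\qquad\text{with all }p_n\ge0.$$

Summability of $(u_n)$ implies $\sum p_n<1$. Thus $\Pi=\sum_{n\ge1}p_nQ_{nt_0}$ is a positive strict contraction on bounded Borel functions.

Let $\chi$ be the fixed point of $\chi=1_\Omega+1_{\Omega^c}\Pi\chi$, and put $\nu=(\chi-\Pi\chi)/u_0$. Then $0\le\chi\le1$, the function $\nu$ is nonnegative and vanishes outside $\Omega$, and

$$\sum_{n\ge0}u_nQ_{nt_0}\nu=\chi\le1,\qquad\chi=1\text{ on }\Omega.\tag{9}$$

Since $(u_n)$ decreases, it follows that

$$\psi_n\triangleq\int_0^nQ_{st_0}\nu\,ds=\int_0^1Q_{st_0}\Big(\sum_{j<n}Q_{jt_0}\nu\Big)ds\le\frac1{u_n}.\tag{10}$$

**(IV). We prove a monotonicity formula.** For $s\ge1$, let

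$$\Theta(s)=\sqrt s\,\langle\sigma,Q_{st_0}\nu\rangle.$$

Fix a power of two $n\le N$ and an interval $[s_1,s_2]\subset[n,2n]$. Set

$$X=t_0\int_{s_1}^{s_2}\sqrt s\,\nabla Q_{st_0}\nu\,ds,\qquad K=\int_{s_1}^{s_2}\frac{Q_{st_0}\nu}{2\sqrt s}\,ds.$$

By the Hessian bound in (4), this is a test pair. Differentiating $\Theta$ shows that

$$\Theta(s_2)-\Theta(s_1)=\langle\sigma,\operatorname{div}_\gamma X+K\rangle.$$

We can write $X=\nabla Q_{nt_0}\psi'$ and $K=Q_{nt_0}\psi''$, where $0\le\psi'\le t_0\sqrt{2n}\,\psi_n$ and $0\le\psi''\le\psi_n/(2\sqrt n)$. By (4), (8) and (10),

$$4\epsilon\operatorname{Lip}K\le\frac{C}{Anu_n}\le\frac CAn^{-1/4},\qquad c_0\Lambda\|X\|_\infty\le\frac{c_0\Lambda\sqrt{t_0}}{u_n}\le\frac CA\Big(\frac nN\Big)^{1/4}.$$

Each bound sums to at most $C/A$ over the powers of two up to $N$. Condition (i) therefore gives

$$\Theta(s)\le\Theta(s')+CE/A\qquad(1\le s\le s'\le2N).\tag{11}$$

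**(V). We derive the contradiction.** Average (11) over $s'\in[N,2N]$. Using (6), (7) and $\psi_N\le C\sqrt N$, we obtain, for $1\le s\le N$,

$$\Theta(s)\le\sqrt{2/N}\,\langle Q_{t_1}\sigma,\psi_N\rangle+\frac{CE}A\le\frac\theta2\int\nu+\frac{CE}A.$$

On the other hand, $\Theta(1)\ge\theta\int\nu$, because $\nu$ vanishes outside $\Omega$. Hence

$$\theta\int\nu\le CE/A,\qquad\sup_{1\le s\le N}\Theta(s)\le CE/A.\tag{12}$$

Let $\psi=\sum_{j\ge0}u_{N+j}Q_{(j+1)t_0}\nu$. By (8) and (9), we have $\psi\le Q_{t_0}\chi\le1$ and $\int\psi\le C\sqrt N\int\nu$. Thus (6), (7) and (12) give $\langle Q_{t_1}\sigma,\psi\rangle\le CE/A$. Finally, by (5), (8), (9) and (12),

$$\frac E2\le\langle Q_{t_0}\sigma,\chi\rangle=\sum_{n<N}\frac{u_n}{\sqrt{n+1}}\Theta(n+1)+\langle Q_{t_1}\sigma,\psi\rangle\le\frac{CE}A.$$

This is false when $A$ is large. $\square$

### A.4 Proof of Theorem 4.3

Let $\lambda=c_0\Lambda$, and let $\bar B_\rho$ be the closed ball of radius $\rho$. Consider all pairs $(\rho,U)$ such that $0\le\rho\le\epsilon/2$, the family $U$ is separated, and $U_i\subset U_i(h)+\bar B_\rho$. Translating $U_i$ by at most $\epsilon/2$ keeps it inside $\{h=i\}$. By (3), every such pair satisfies $m_{\gamma'}(h)\le\operatorname{gap}_\gamma(U)$.

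Choose a minimizing sequence $(\rho_n,U^n)$ for $e^{\lambda\rho}\operatorname{gap}_\gamma(U)$, with $\rho_n\to\rho$ and $\operatorname{gap}_\gamma(U^n)\to E$. Comparison with $(0,U(h))$ gives

$$m_{\gamma'}(h)\le E\le e^{-\lambda\rho}\widetilde R_\gamma(h,h).$$

If $E=0$ or $\rho\ge\epsilon/4$, the theorem follows with $c_1=c_0/4$. We show that the remaining case contradicts Proposition A.2.

In that case, for $s\le\epsilon/4$ and large $n$, every separated family with $V_i\subset U_i^n+\bar B_s$ is a competitor with parameter $\rho_n+s$. Therefore

$$\operatorname{gap}_\gamma(V)\ge e^{-\lambda s}E-o(1)\qquad(n\to\infty).\tag{13}$$

Let $S_n$ be the complement of $\bigcup_iU_i^n$. Along a subsequence, $1_{S_n}$ converges weakly in $L^2(\gamma)$ to a function $\sigma$ with $0\le\sigma\le1$ and $\int\sigma=E$.

**Condition (i).** Fix a test pair. For small $s>0$, the map $T_s=\mathrm{id}+sX$ is a diffeomorphism that moves points by at most $\epsilon/4$. Put

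$$V_i=T_sU_i^n,\qquad\delta=s(K+4\epsilon\operatorname{Lip}K).$$

Suppose that $x\in U_i^n$ and $y\in U_j^n$, with $i\ne j$, satisfy $|z-T_sx|+|z-T_sy|<2\epsilon$. Then the segment $[x,y]$ lies within $4\epsilon$ of $z$. Integrating the lower bound on $\nabla X$ along it gives

$$|T_sx-T_sy|\ge(1-\delta(z))|x-y|\ge2\epsilon(1-\delta(z)).$$

So Lemma A.1 applies to $V$ for small $s$.

The Jacobian of $T_s$ with respect to $\gamma$ is $1+s\operatorname{div}_\gamma X+O(s^2)$ in $L^1(\gamma)$. Lemma A.1 and (13) now give

$$e^{-\lambda s\|X\|_\infty}E-o(1)\le\gamma(S_n)+s\int_{S_n}\big(\operatorname{div}_\gamma X+K+4\epsilon\operatorname{Lip}K\big)\,d\gamma+O(s^2).$$

The last term may depend on $\gamma$ and the test pair, but not on $n$. Let $n\to\infty$, then divide by $s$ and let $s\to0$. This proves (i).

**Condition (ii).** Put $w=\bar\epsilon/40$ and

$$g_n=\min\Big\{1,\ \operatorname{dist}\big(\cdot,\textstyle\bigcup_iU_i^n\big)/w\Big\}.$$

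Then $0\le g_n\le1_{S_n}$ and $\int|\nabla g_n|^2\le\gamma(S_n)/w^2$. Apply Lemma A.1 to the open $w$-neighborhoods of the sets $U_i^n$, with the constant $\delta=w/\epsilon\le1/40$. Since $\lambda w\le1/40$, inequality (13) gives

$$1.05\,\gamma(g_n=1)\ge e^{-1/40}E-o(1).$$

The functions $g_n$ are uniformly Lipschitz, so a subsequence converges locally uniformly to some $g$. The limit satisfies $g\le\sigma$ and $\int g^2\ge3E/4$. Lower semicontinuity gives $\int|\nabla g|^2\le1600E/\bar\epsilon^2$.

Proposition A.2 now yields $E>\epsilon e^{-\Lambda^2}\ge\widetilde R_\gamma(h,h)\ge E$, a contradiction. $\square$

### A.5 Proof of Theorem 4.1

**(I). Reduction to one class.** Fix $t$ and let $p_y$ be the priors. Choose $h^*$ with adversarial risk at most $\beta$. For each $y$, choose a family $U^y$ that is nearly optimal in (3) for $P_t^y$ and $h_{t-1}$. The sets

$$U_i=\bigcup_y\big(U_i^y\cap U_y(h^*)\big)$$

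are separated and satisfy $U_i\subset\{h_{t-1}=i\}$. Under $P_t^y$, their gap exceeds that of $U^y$ by at most $P_t^y(U_y(h^*)^c)$. Hence

$$m_{P_t}(h_{t-1})\le\sum_yp_y\,m_{P_t^y}(h_{t-1})+\beta.$$

Let $J_t^y=\widetilde R_{P_t^y}(h_t,h_{t-1})$. The numbers $J_t^y-m_{P_t^y}(h_{t-1})$ are nonnegative, and their weighted average is at most $\xi+\beta$. Therefore

$$J_t^y\le m_{P_t^y}(h_{t-1})+\kappa\epsilon^2.\tag{14}$$

**(II). The recursion.** Fix $y$ and write $F_t=J_t^y/\epsilon$. We may assume that $c_1\le1$ and $\Lambda_0\ge2/c_1$. The constant classifier $y$ shows that $m_{P_1^y}(h_0)\le c\epsilon$. Thus $F_1\le2c\le e^{-\Lambda_0^2}$ for small $c$.

Suppose that $F_t\le e^{-\Lambda^2}$ with $\Lambda\ge\Lambda_0$. By (1), Theorem 4.3 and (14),

$$F_{t+1}\le G+\epsilon\kappa,\qquad G=e^{-\Lambda^2-c_1\epsilon\Lambda}.$$

If $\kappa\le c_1\Lambda G/2$, this gives $F_{t+1}\le e^{-\Lambda^2-c_1\epsilon\Lambda/2}$. Otherwise, $e^{-2\Lambda^2}\le G<2\kappa/(c_1\Lambda)\le\kappa$. Then $\Lambda^2>\frac12\log(1/\kappa)$, and

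$$F_{t+1}\le F_*\triangleq\kappa\Big(\epsilon+\frac3{c_1\sqrt{\log(1/\kappa)}}\Big).$$

For small $c$, we have $F_*\le2\kappa\le e^{-\Lambda_0^2}$. Put $\Lambda_t=\Lambda_0+c_1\epsilon(t-1)/6$, so that $\Lambda_{t+1}^2\le\Lambda_t^2+c_1\epsilon\Lambda_t/2$. Induction gives

$$F_t\le\max\{e^{-\Lambda_t^2},F_*\}\le e^{-4}.\tag{15}$$

**(III). From the training loss to the true error.** We prove by induction that $P_t^y(h_{t-1}\ne y)\le1/2$ and that the adversarial error $R_t^y$ of $h_t$ on class $y$ satisfies

$$R_t^y\le F_t\Big(\epsilon+\frac1{\sqrt{\log(1/F_t)}}\Big).\tag{16}$$

The first claim holds at $t=1$. Assume that it holds at time $t$. Let $W$ be the set of fitted points whose pseudo-label is not $y$. Then $R_t^y\le J_t^y+P_t^y(W)$, so (16) is immediate if $W$ is null. Otherwise, write $P_t^y(W)=\Phi(w)$, where $w\le0$.

No fitted point with pseudo-label $y$ lies within $2\epsilon$ of a point of $W$. Gaussian isoperimetry therefore gives

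$$\epsilon F_t\ge\Phi(w+2\epsilon)-\Phi(w).$$

If $w\ge-\epsilon$, then $F_t\ge2\varphi(2)>e^{-4}$, contrary to (15). So $w<-\epsilon$ and $F_t\ge2\varphi(w)$. It follows that $w^2\ge\log(1/F_t)$ and

$$\Phi(w)\le\frac{\varphi(w)}{|w|}\le\frac{F_t}{\sqrt{\log(1/F_t)}}.$$

This proves (16). The next mean shift has length at most $\epsilon$, so $P_{t+1}^y(h_t\ne y)\le R_t^y\le2F_t<1/2$, which completes the induction.

The right side of (16) increases with $F_t$. Substituting (15), and using $\Lambda_t\ge c_1\epsilon t/6$, we obtain

$$R_t^y\le2e^{-c_1^2\epsilon^2t^2/36}+C\kappa\Big(\epsilon^2+\frac1{\log(1/\kappa)}\Big).$$

Averaging over $y$ proves the theorem. $\square$

### A.6 Proof of Corollary 4.5

Define $\Lambda$ by $e^{-\Lambda^2}=3a$, so that $\Lambda\ge\Lambda_0$ when $a$ is small. Suppose that $\int_\Gamma|H_\gamma|\,dA_\gamma<c_0\Lambda a$. Let $\sigma$ be the indicator of the $\epsilon$-neighborhood of $\Gamma$. Its mass is $E=(2+o(1))\epsilon a$ as $\epsilon\to0$.

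On each parallel hypersurface $\Gamma_s$ with $|s|<\epsilon$, the tangential divergence theorem gives, for every test pair,

$$\int_{\Gamma_s}\operatorname{div}_\gamma X\,dA_\gamma=\int_{\Gamma_s}\big(H_\gamma\langle X,n\rangle+n^\top\nabla X\,n\big)\,dA_\gamma\ge-\int_{\Gamma_s}\big(|H_\gamma|\,\|X\|_\infty+K\big)\,dA_\gamma.$$

Integrating in $s$ proves condition (i) of Proposition A.2 for small $\epsilon$. Condition (ii) holds for small $\epsilon$ with

$$g=\min\{1,\ 40(1-\operatorname{dist}(\cdot,\Gamma)/\epsilon)_+\}.$$

The proposition gives $E>3\epsilon a$, a contradiction. Hence $\int_\Gamma|H_\gamma|\,dA_\gamma\ge c_0\,a\sqrt{\log(1/(3a))}$, which proves the corollary. $\square$
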